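\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,tikz}

\newcommand{\mc}{\mathcal}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof that $k$-means with Margin is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashtiani, Kushagra and Ben-David proved that Euclidean $k$-means with $k=\Theta(n^\epsilon)$ clusters stays NP-hard on instances whose optimum has margin $\gamma=\sqrt{3.4}$, although a few same-cluster queries make such instances easy. We give a short proof of their hardness theorem. An instance of Exact Cover by 3-Sets is mapped to the points $6e_u$ and $5e_u+7e_S$, where $u$ is an element and $S$ is a set containing it. Correctness follows from one counting argument, and the margin is read from a table of six distances. The proof gives the larger margin $\gamma=2$. With two standard facts about planar graphs, it also works in the plane.
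\end{abstract}

\section{Introduction}

Can a little supervision make a hard clustering problem easy? Ashtiani, Kushagra and Ben-David \cite{AKB16} showed that it can. They considered clusterings with a \emph{$\gamma$-margin}: seen from the center of a cluster, every outside point is more than $\gamma$ times as far away as every inside point. For fixed $\gamma>1$, they recover such a clustering of $n$ points into $k$ clusters by asking $O(k^2\log k+k\log n)$ times whether two points share a cluster. Without these queries, they prove that finding an optimal $k$-means clustering is NP-hard even if it has margin $\sqrt{3.4}$ \cite[Theorem 10]{AKB16}.

The hardness theorem is their main result, and its proof is the technical part of their paper. It retunes Vattani's weighted planar construction \cite{Vat09}, rules out unwanted clusters by a case analysis on their sizes, and then relies on Vattani's argument that the remaining clusterings encode exact covers. Our aim is to prove the theorem without these steps.

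\subsection{Contributions}

We give a reduction in which all points of an intended cluster are at the minimum distance from one another. One inequality then excludes all other clusters, whatever their size or shape. The points are distinct, unweighted and rational. The entire proof is in Section \ref{sec:main}, and the only result it cites is the NP-completeness of Exact Cover by 3-Sets. It covers $k=\Theta(n^\epsilon)$ for every $\epsilon\in(0,1)$, and it raises the margin from $\sqrt{3.4}\approx1.84$ to $2$.

The two appendices are not needed for this proof. The theorem in \cite{AKB16} does not restrict the dimension, but the instances built there are planar. Appendix \ref{app:plane} recovers this feature, again with $\gamma=2$. Appendix \ref{app:alg} analyzes the query algorithm of \cite{AKB16}, with minor changes, so that both sides of the trade-off are proved here.

\subsection{Related Work}

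The closest work is \cite{AKB16}, which contains the only earlier proof of the theorem that we know of. Without a margin, $k$-means is NP-hard for $k=2$ \cite{ADHP09} and in the plane \cite{Vat09,MNV12}. Deshpande, Louis and Singh \cite{DLS19} prove hardness under a different separation condition, $\alpha$-center proximity, for some $\alpha>1$.

Reductions whose intended clusters are regular simplices are not new. Awasthi, Charikar, Krishnaswamy and Sinop \cite{ACKS15} obtain such clusters from the stars of a graph, and Aman, Karthik and Punna \cite{AKP24} obtain them from color classes. Lemma \ref{lem:cost} below is the principle behind both reductions. Our graph is a local replacement in the style of the textbook reduction to Partition into Triangles \cite{GJ79}. What we add is a choice of graph and embedding for which the simplices have a large margin.

In the plane, replacing the edges of a drawn graph by chains of points is a standard technique; see Feder and Greene \cite{FG88}. Cerioli, Faria, Ferreira and Protti \cite{CFFP11} proved that clique partition is NP-hard for minimum-distance graphs of planar point sets. Appendix \ref{app:plane} constructs graphs of this kind, with the extra separation that a margin requires.

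\section{Problem Formulation}

\subsection{Center-based clustering}

A \emph{$k$-clustering} of a finite set $X\subset\mathbb R^d$ is a partition of $X$ into $k$ nonempty clusters. The \emph{center} $\mu_C$ of a cluster $C$ is its mean, and its \emph{cost} is $f(C)=\sum_{x\in C}\|x-\mu_C\|^2$. The $k$-means problem asks for a $k$-clustering of least total cost. A clustering is \emph{center-based} if each point is closer to the center of its own cluster than to any other center.

Expanding the squares around $\mu_C$ gives, for every $y\in\mathbb R^d$,
\begin{equation}\label{eq:point}
\sum_{x\in C}\|y-x\|^2=f(C)+|C|\,\|y-\mu_C\|^2 .
\end{equation}
Summing over $y\in C$ expresses the cost through the unordered pairs of $C$:
\begin{equation}\label{eq:pairs}
f(C)=\frac1{|C|}\sum_{\{x,y\}\subseteq C}\|x-y\|^2 .
\end{equation}

\subsection{The $\gamma$-margin property}

\begin{definition}[$\gamma$-margin \cite{AKB16}]
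A center-based clustering of $X$ has the \emph{$\gamma$-margin property} if
$$\gamma\|x-\mu_C\|<\|y-\mu_C\|$$
whenever $C$ is a cluster, $x\in C$ and $y\in X\setminus C$.
\end{definition}

The property for one value of $\gamma$ implies it for all smaller values. As in \cite{AKB16}, the margin is a promise. NP-hardness under the promise means that a polynomial-time algorithm which is correct on the instances satisfying it would decide an NP-complete problem in polynomial time.

\section{Hardness Results}

\subsection{Hardness of Euclidean $k$-means with Margin}\label{sec:main}

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$. It is NP-hard to find an optimal $k$-means clustering of $n$ points in Euclidean space, even if $k=\Theta(n^\epsilon)$ and every optimal clustering has the $2$-margin property. In particular, this holds with margin $\sqrt{3.4}$.
\end{theorem}

\subsubsection{Overview of the proof}

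We reduce from the following NP-complete problem \cite{GJ79}.

\begin{definition}[X3C]
The input is a set $U$ of $3m$ elements and a family $\mc S$ of $l\ge m\geq 1$ three-element subsets of $U$. The question is whether some $m$ members of $\mc S$ cover $U$. Such members are disjoint, and are called an \emph{exact cover}.
\end{definition}

Each set becomes an equilateral triangle with one corner for each of its elements. Each element becomes a point next to the corners that represent it. In a cheap clustering every element point must pair up with a corner, and only $m$ triangles can be broken up to supply these corners. The broken triangles form an exact cover. At the end we add one distant cluster to adjust $n$.

\subsubsection{Reduction design}

Take orthonormal coordinate vectors $e_u$ for $u\in U$ and $e_S$ for $S\in\mc S$. Let $X$ consist of the points
$$p_u=6e_u\quad(u\in U),\qquad\qquad q_{S,u}=5e_u+7e_S\quad(u\in S\in\mc S),$$
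and put
$$n_0=|X|=3m+3l,\qquad k_0=3m+(l-m),\qquad L=25(n_0-k_0).$$
For $u\ne v$ and $S\ne T$, the squared distances are as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$p_u,\,q_{S,u}$ & $q_{S,u},\,q_{S,v}$ & $p_u,\,p_v$ & $q_{S,u},\,q_{T,u}$ & $p_u,\,q_{S,v}$ & $q_{S,u},\,q_{T,v}$\\
\midrule
$50$ & $50$ & $72$ & $98$ & $110$ & $148$\\
\bottomrule
\end{tabular}
\end{center}
Call two points \emph{adjacent} if their squared distance is the minimum, $50$. By the table, every clique with more than one point is contained in a \emph{link} $\{p_u,q_{S,u}\}$ or in a \emph{triangle} $\Delta_S=\{q_{S,u}:u\in S\}$.

\begin{lemma}\label{lem:cost}
Every $j$-clustering of $X$ costs at least $25(n_0-j)$, with equality if and only if all its clusters are cliques.
\end{lemma}

\begin{proof}
By \eqref{eq:pairs}, $f(C)\ge\frac{50}{|C|}\binom{|C|}{2}=25(|C|-1)$, with equality exactly for cliques. Sum over the clusters.
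\end{proof}

\begin{lemma}\label{lem:cover}
There is a $k_0$-clustering of $X$ of cost at most $L$ if and only if there is an exact cover. Every such clustering consists of links and triangles.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cost}, these clusterings are the partitions of $X$ into $k_0$ cliques. An exact cover gives one: take the three links $\{p_u,q_{S,u}\}$ for each set $S$ in the cover, and the triangle $\Delta_S$ for each of the other $l-m$ sets.

Conversely, consider a partition into $k_0$ cliques. The points $p_u$ lie in $3m$ different cliques, each of size at most $2$. The other $l-m$ cliques have size at most $3$. Since
$$2\cdot3m+3(l-m)=n_0,$$
all these bounds are attained, so the cliques are $3m$ links and $l-m$ triangles. Each $p_u$ lies in a cluster $\{p_u,q_{S,u}\}$, and then $u\in S$ and $\Delta_S$ is not a cluster. Hence the $m$ sets whose triangles are not clusters cover $U$.
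\end{proof}

\begin{lemma}\label{lem:margin}
Every partition of $X$ into links and triangles has the $2$-margin property.
\end{lemma}

\begin{proof}
All points $x$ of a link or triangle $C$ satisfy $\|x-\mu_C\|^2=f(C)/|C|$. Let $y\in X\setminus C$, and let $\sigma$ be the sum of the squared distances from $y$ to the points of $C$. By \eqref{eq:point},
\begin{equation}\label{eq:ratio}
\frac{\|y-\mu_C\|^2}{\|x-\mu_C\|^2}=\frac{\sigma}{f(C)}-1 .
\end{equation}
\begin{itemize}
\item Let $C=\{p_u,q_{S,u}\}$, so $f(C)=25$. If $y$ is some $q_{T,u}$, then $\sigma=50+98$. Otherwise $\sigma\ge50+110$. The ratio is at least $148/25-1=4.92$.
\item Let $C=\Delta_S$, so $f(C)=50$. If $y=p_u$ with $u\in S$, then $\sigma=50+2\cdot110$. Otherwise $\sigma\ge3\cdot98$. The ratio is at least $270/50-1=4.4$.
\end{itemize}
Both bounds exceed $2^2$. The clustering is also center-based, since each point has squared distance at most $50/3$ to its own center and more than $4\cdot 25/2$ to the others.
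\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It remains to adjust the number of points. Put $k=k_0+1$ and $N=\lceil k^{1/\epsilon}\rceil$.\footnote{For irrational $\epsilon$ there is no need to compute this number. The equivalence below holds for every $N\geq1$, so one can try all $N\le k^c$, for a fixed integer $c\ge1/\epsilon$, and accept if any trial accepts.} Using one more coordinate vector $e_0$, let
$$P=\{(10n_0+i/N^2)\,e_0: 1\le i\le N\}.$$
Since $n_0\le3k$, the set $X\cup P$ has $n=\Theta(k^{1/\epsilon})$ points. Since $P$ lies in a segment of length $1/N$, we have $f(P)\le1/4$.

Consider a $k$-clustering of $X\cup P$ of cost at most $L+f(P)$. No cluster meets both $X$ and $P$, because two points at distance at least $10n_0$ in one cluster contribute at least $50n_0^2>L+1$. The set $P$ is not split, because $X$ would then have fewer than $k_0$ clusters and cost at least $L+25$, by Lemma \ref{lem:cost}. So the clusterings of cost at most $L+f(P)$ are exactly those of Lemma \ref{lem:cover} with the cluster $P$ added. They exist if and only if there is an exact cover.

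They also have the $2$-margin property. Within $X$ this is Lemma \ref{lem:margin}. Every cluster has radius less than $5$, while the points of each of $X$ and $P$ are at distance at least $10n_0$ from the centers belonging to the other.

Now take a polynomial-time algorithm for the instances in the theorem. Run it on $X\cup P$ up to its time bound, and accept if it returns a $k$-clustering of cost at most $L+f(P)$. If an exact cover exists, the promise holds and we accept. Otherwise no such clustering exists and we reject. This decides X3C.
\end{proof}

\subsection{Lower Bound on the Number of Queries}

A \emph{same-cluster query} reveals whether two chosen points share a cluster of a fixed target clustering. The simulation argument of \cite[Theorem 14]{AKB16} now applies with the larger margin.

\begin{corollary}
Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm solves the instances of Theorem \ref{thm:main} with $O(\log k+\log n)$ same-cluster queries to an optimal clustering.
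\end{corollary}

\begin{proof}
There are polynomially many sequences of answers. Run the algorithm on each, up to its time and query bounds, and keep the cheapest $k$-clustering returned. This finds an optimum without queries.
\end{proof}

\section{Conclusions and Future Directions}

When the cost threshold is the one dictated by the minimum distance, $k$-means becomes a clique partition problem, and the margin becomes a local calculation. This gives a short proof of hardness for $\gamma\le2$. Together with Appendix \ref{app:alg}, it shows that same-cluster queries overcome NP-hardness for all $1<\gamma\le2$.

We chose the coordinates $5,6,7$ for ease of checking, and Lemma \ref{lem:margin} in fact allows every $\gamma<\sqrt{4.4}$. In the other direction, every clustering with margin $3$ is a pruning of the single-linkage tree \cite[Appendix B]{AKB16}. We do not know where the Euclidean threshold lies between these values.

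\appendix

\section{Hardness in the Plane}\label{app:plane}

\begin{theorem}\label{thm:plane}
Theorem \ref{thm:main} holds for sets of points in $\mathbb Q^2$.
\end{theorem}

We use two published facts.
\begin{itemize}
\item X3C remains NP-complete when the element--set incidence graph is planar and each element is in at most three sets \cite{DF86}.
\item A planar graph of maximum degree at most four can be drawn without crossings on a square grid of polynomial size, in polynomial time, with vertices at grid points and edges along grid lines \cite{Val81,TT89}.
\end{itemize}

Draw the incidence graph in this way, scale the drawing by $6$, and take all integer points on it. Let $p_u$ be the point at element $u$. At each set $S$, choose local axes so that $S$ is at the origin and its three edges leave to the left, to the right and upward. With $h=\sqrt3/2$, replace the two points $(\pm1,0)$ by the four points $(\pm\frac12,-h)$ and $(\pm\frac32,-h)$, as in Figure \ref{fig:gadget}. Let $\Delta_S=\{(0,0),(\pm\frac12,-h)\}$. Call the resulting set $X$, put $n_0=|X|$, and call two points adjacent if their distance is $1$.

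\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.8]
\draw (-3,0)--(-2,0)--(-1.5,-0.866)--(1.5,-0.866)--(2,0)--(3,0);
\draw (-0.5,-0.866)--(0,0)--(0.5,-0.866);
\draw (0,0)--(0,3);
\foreach \x/\y in {-3/0,-2/0,2/0,3/0,0/0,0/1,0/2,0/3,-1.5/-0.866,-0.5/-0.866,0.5/-0.866,1.5/-0.866}
  \fill (\x,\y) circle (2.3pt);
\draw (-1,0) circle (2.3pt);
\draw (1,0) circle (2.3pt);
\end{tikzpicture}
\caption{The points of $X$ in the square $[-3,3]^2$ around a set. The two hollow points have been deleted.}
\label{fig:gadget}
\end{figure}

\begin{lemma}\label{lem:geometry}
The adjacency graph of $X$ consists of the triangles $\Delta_S$ and, for each $u\in S$, a path of positive even length from $p_u$ to a corner of $\Delta_S$. Distinct paths meet only at the points $p_u$. Nonadjacent points have squared distance at least $2$, and at least $9/4$ if one of them is a corner.
\end{lemma}

\begin{proof}
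Two integer points of the scaled drawing are either consecutive on it or at squared distance at least $2$. It remains to consider pairs involving a local origin or one of its four new points. These five points are more than $3/2$ away from everything outside $[-3,3]^2$, and Figure \ref{fig:gadget} shows all points inside that square. The nine points on or below the horizontal axis belong to the triangular lattice generated by $(1,0)$ and $(\frac12,h)$, whose nonzero squared distances are $1$ or at least $3$. Those at distance $1$ are joined in the figure. The points $(0,1),(0,2),(0,3)$ are at distances $1,2,3$ from the origin, and at least $1+h>3/2$ from the new points.

Finally, each of $(\pm2,0)$ is two steps from its corner, just as it was two steps from the origin. So each path keeps its original length, a positive multiple of $6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
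Number the points of each path $v_0=p_u,v_1,\dots,v_{2t}$, and let $I$ be the set of all odd-numbered points. Then $n_0=2|I|+3m$. Put $k_0=|I|+m$ and $L=(n_0-k_0)/2$.

\emph{Counting.} By \eqref{eq:pairs}, a $j$-clustering costs at least $(n_0-j)/2$. Equality holds if all clusters are cliques, and otherwise the excess is at least $1/n_0$. In a partition into $k_0$ cliques, the points of $I$ lie in $|I|$ different cliques of size at most $2$, and the other $m$ cliques have size at most $3$. As in Lemma \ref{lem:cover}, all these bounds are attained. So the clusters are $|I|$ path edges and $m$ triangles.

Each $p_u$ is then paired with $v_1$ on some path, leading to $\Delta_S$, say. This forces the pairs $v_2v_3,\dots,v_{2t-2}v_{2t-1}$. The corner $v_{2t}$ can now only lie in the cluster $\Delta_S$. Hence the sets of the $m$ triangle clusters cover $U$. Conversely, given an exact cover, take its $m$ triangles, pair off $v_0,\dots,v_{2t-1}$ on the paths leading to them, and pair off $v_1,\dots,v_{2t}$ on all other paths. This is a partition into $k_0$ cliques.

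\emph{Margin.} A point outside a path edge or a triangle is adjacent to at most one of its points. By Lemma \ref{lem:geometry}, the ratio \eqref{eq:ratio} is at least $2(1+2)-1=5$ for a path edge, and at least $(1+2\cdot\frac94)-1=\frac92$ for a triangle. The radii are $1/2$ and $1/\sqrt3$. Hence the clustering is center-based, and
\begin{equation}\label{eq:slack}
\|y-\mu_C\|-2\|x-\mu_C\|>1/20\qquad(x\in C,\ y\notin C).
\end{equation}

\emph{Padding.} Put $k=k_0+1$; again $n_0\le3k$. Choose $N$ as before, and let $P$ be $N$ rational points on a horizontal segment of length $1/N$, at least $10n_0$ to the right of all of $X$. Then $f(P)\le1/4$. A cluster meeting both $X$ and $P$ costs more than $L+1$. If there is no such cluster but $P$ is split, the total cost is at least $L+1/2$. So, with $M=L+f(P)$, every $k$-clustering of $X\cup P$ costs either exactly $M$ or at least $M+1/n_0$. Those of cost $M$ are the clique partitions above with $P$ added, and they still satisfy \eqref{eq:slack}.

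\emph{Rounding.} Replace $h$ by a rational number within $\eta=1/(100n_0^2)$ of it. For a fixed clustering, the square root of the cost is the norm of an orthogonal projection of the vector of all coordinates. It therefore changes by at most $\eta\sqrt{n_0}$. Since $M+1/n_0\le n_0$, the two kinds of clusterings now cost at most $M+3\eta n_0$ and at least $M+1/n_0-2\eta n_0$, respectively. The threshold $M+1/(2n_0)$ separates them. The left side of \eqref{eq:slack} changes by at most $6\eta<1/20$, so the $2$-margin survives. We can now decide planar X3C as in the last paragraph of the proof of Theorem \ref{thm:main}.
\end{proof}

\section{An Efficient Algorithm with Queries}\label{app:alg}

The method in this appendix is that of \cite[Section 3]{AKB16}: estimate a center by sampling, then find the boundary of its cluster by binary search. We keep unused samples between rounds, and we use the following inequality \cite{McD89}. If a function $g$ of $s$ independent variables changes by at most $c$ when one variable changes, then $\Pr[g>\mathbb Eg+t]\le\exp(-2t^2/(sc^2))$ for $t>0$. As in \cite{AKB16}, a vector operation counts as one step.

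\begin{theorem}
Let $\gamma>1$, $\delta\in(0,1)$ and $k\ge2$ be given. Suppose that a target $k$-clustering of $n$ points has the $\gamma$-margin property. It can be recovered with probability at least $1-\delta$ using $O(k\log n+k^2s)$ same-cluster queries and $O(kn\log n+k^2s)$ time, where
$$s=\left\lceil\frac{4\big(1+\sqrt{2\ln(k/\delta)}\big)^2}{(\gamma-1)^2}\right\rceil .$$
For $\gamma\ge3$ the terms $k^2s$ can be omitted.
\end{theorem}

\begin{proof}
Repeatedly draw a uniform point, with replacement, from the points not yet removed. Sort the draws into bins by target cluster, using one query for each open bin. When a bin holds $s$ draws, order the remaining points by distance from the mean of these draws. Find by binary search the last point that shares a cluster with the bin. Output the prefix ending at that point, remove it, and close the bin. Stop after $k$ outputs, or when no points remain. At most $k$ bins are closed and at most $k$ are open at any time, so there are at most $2ks$ draws. The query and time bounds follow.

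For correctness, draw in advance a list of $s$ independent uniform points from each target cluster $C$. While all outputs are correct, a draw of the algorithm can be generated by choosing a remaining cluster with probability proportional to its size and taking the next point of its list. Let $z_C$ be the mean of the list for $C$, and let $r=\max_{x\in C}\|x-\mu_C\|$. The quantity $g=\|z_C-\mu_C\|$ satisfies $\mathbb Eg\le(\mathbb Eg^2)^{1/2}\le r/\sqrt s$, and changing one draw changes it by at most $2r/s$. So, with probability at least $1-\delta/k$,
$$g\le\frac{r}{\sqrt s}\big(1+\sqrt{2\ln(k/\delta)}\big)\le\frac{\gamma-1}2\,r .$$
In that event, all $x\in C$ and $y\notin C$ satisfy
$$\|x-z_C\|\le r+g\le\gamma r-g<\|y-z_C\| .$$
Thus $C$ is a prefix of the ordering, and the binary search finds it. A union bound over the $k$ clusters gives the success probability.

If $\gamma\ge3$, use $s=1$ instead. Then $g\le r\le(\gamma-1)r/2$ always holds. Each bin is closed as soon as it is opened, so the only queries are those of the binary searches.
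\end{proof}

\end{document}
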